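# HARD TO FIND, HARD TO HAND OVER: THE COMPUTATIONAL LIMIT OF SKILL-COMPATIBLE AI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strong agents can be poor teammates, but the known theoretical examples are built by hand and do not say which tasks behave this way. We show that on random search trees the answer is tied to computational hardness. On any tree generated by a branching process, random handoffs to a partner with limited search reduce an omniscient agent to what quasi-polynomial search achieves. On Gaussian trees with any positive continuous variance profile, we find the exact values when handoffs are rare. For every fallible partner, the best team value equals the *algorithmic threshold*, the most that subexponential search can earn alone. The solo-optimal agent earns a different constant, given by a maximal function of the profile, which is strictly smaller *if and only if the task is exponentially hard*. Merging two stages of a plan raises its solo value if and only if it lowers its team value, and on every hard Gaussian tree a team can be worse than both of its members. The failure also occurs at every fixed control rate. For rare handoffs, one bit of memory lets an agent be optimal alone and nearly optimal in the team.

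> *"No plan of operations extends with any certainty beyond the first encounter with the main enemy force."* (see Appendix C)
> — Helmuth von Moltke, *Über Strategie* (1871)

| Agent | Alone | In the team |
|---|---|---|
| Solo-optimal (Theorem 5) | OPT | REP |
| Team-optimal for a uniform partner (Proposition 11) | ALG | ALG |
| Plans of large constant length (Theorem 5) | ALG | ALG |
| Solo-optimal until the first deviation, then constant-length plans (Proposition 12) | OPT | ALG |

Table 1: **What survives a handoff.** Limiting reward per step on a Gaussian tree with rare handoffs. On easy tasks the three constants coincide. On every hard task, REP < ALG < OPT.

## 1 INTRODUCTION

An agent that searches further than its partner can commit to a line whose reward comes much later. When the partner leaves that line, the agent finds another and commits again. Each decision is optimal for solo play, yet the team may pay for every plan and complete none. Hamade et al. (2024) found in tag-team chess that the strongest engine is not the best teammate.

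Anonymous (2027) accounts exactly for the value lost at handoffs and constructs a small MDP in which the best teammate is weaker alone. That paper stresses that its construction proves only existence. It also reports that 24 times more search did not make an engine a better teammate. Two questions remain. How much of an agent's strength can survive shared control? And which tasks put strength and compatibility in conflict?

We answer these questions on random search trees, where the cost of strength can be proved without complexity assumptions. Strength that requires exponential search does not survive (Theorem 2). On Gaussian trees, all the rest does, provided that handoffs are rare and the agent plans suitably. An agent that still pursues the hard part loses some of the easy part as well (Theorem 5). In this limit the partner's skill drops out, and the conflict is a property of the task alone.

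**Contributions. (1) A cap on useful search.** In every branching task, the gap between omniscient and bounded search is a floor on team regret (Theorem 2 and Corollary 3). **(2) An exact law.** On Gaussian trees we compute the team optimum and the team value of the solo-optimal agent, and show that they differ exactly on hard tasks (Theorem 5). **(3) The trade-off and its remedy.** Every solo gain from merging planning stages is a team loss (Theorem 10), the best teammate is weaker alone exactly on hard tasks (Proposition 11), and one bit removes the conflict (Proposition 12). Theorem 13 treats frequent handoffs.

## 2 RELATED WORK

**Skill-compatible agents.** Our control model is that of Hamade et al. (2024) and Anonymous (2027), with a finite horizon. Bansal et al. (2021) separate accuracy from team performance in one-shot prediction. The cliff walk of Sutton & Barto (2018) is a familiar example of an optimal policy that does badly under action noise. These works exhibit the conflict. We characterise it within a family of tasks that was not designed to produce it.

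**Search in random trees.** Karp & Pearl (1983) studied search in trees with random costs. Our Gaussian trees are the continuous random energy model. Bovier & Kurkova (2004) computed its optimum, and Addario-Berry & Maillard (2019) found its algorithmic threshold, which they attain by the block algorithm used below. Theirs is the closest mathematical work. The large-scale trajectory of an optimal path is also known (Mallein, 2015; Addario-Berry & Maillard, 2019). We need that trajectory on windows whose length does not grow with the horizon, and after interruptions that may depend on the whole tree. Huang & Sellke (2021; 2023) relate algorithmic thresholds of spin glasses to densely branching trees of solutions. The possible trajectories of a team form such a tree, and this picture suggested Theorem 5(i).

**Lookahead and noise.** In lookahead pathology, deeper search makes solo play worse (Nau, 1982; Nguyen & Ramanujan, 2024). Here longer plans are exact and improve solo play. The search in Theorem 2 is a form of limited discrepancy search (Harvey & Ginsberg, 1995), and its analysis is in the spirit of correlation decay in random decision networks (Gamarnik et al., 2014).

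## 3 WHAT SEARCH IS WORTH TO A TEAM

### 3.1 Shared control on a random tree

A task is a $b$-ary tree of depth $N$, with $b\ge2$. Play goes from the root to a leaf, and entering a node $v$ pays $r_v$. At each step, independently, the agent moves with probability $p$ and the partner with probability $\varepsilon=1-p$. The partner goes from $s$ to its child $v$ with probability $\pi_{\rm w}(v\mid s)$, which may depend on the tree. It is *$\alpha$-fallible* if these probabilities never exceed $1-\alpha$, where $\alpha>0$.

For a given tree, $V_p^\pi(s)$ is the expected remaining reward when the agent plays $\pi$, and $V_p^*(s)$ is its maximum over agents that know the tree and the partner. A deterministic agent attains this maximum. We omit $s$ at the root, write $|v|$ for depth, and let $\mathbb E$ average over the random tree as well. An agent can imitate its partner, so $V_p^*$ is nondecreasing in $p$. All proofs are deferred to Appendix B.

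### 3.2 A computational floor

**Definition 1 (Branching task).** Each node has a label, which determines its reward $r_v\in[0,1]$. The labels of the children of $v$ are drawn jointly from a law that depends only on the depth and label of $v$, independently for different $v$. *Expanding* a revealed node reveals the labels of its children. A partner has *budget* $Q\ge1$ if a fixed procedure computes $\pi_{\rm w}(\cdot\mid s)$ from the label of $s$ by expanding at most $Q$ nodes in the subtree of $s$.

**Theorem 2 (Handoffs cap the value of search).** Fix a branching task, a partner with budget $Q$, and $p,\eta\in(0,1)$. There is an agent $\pi$, given the law of the task and the partner's procedure, that expands at most
$$Q\,(bN)^{O(\log(bN/\eta)/\varepsilon)}$$
nodes per step and satisfies $\mathbb EV_p^\pi\ge\mathbb EV_p^*-\eta$. If the partner is $\alpha$-fallible, then $Q\,(bN/\eta)^{O(\log b/(\alpha\varepsilon))}$ expansions suffice. The implied constants are absolute.

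Distant rewards count in full here, and the error $\eta$ is for the whole game. The reason is that a team cannot aim at any one node far from the partner's own line. Its value averages over many independent subtrees, so searching them changes little. The theorem counts expansions and does not bound arithmetic.

**Corollary 3 (Computational floor).** Let $S$ be the best expected solo value attainable with the search budget of Theorem 2. Every agent, however powerful, has
$$\mathbb E[V_1^*-V_p^\pi]\ \ge\ \mathbb EV_1^*-S-\eta .$$

## 4 WHEN THE PERFECT PLAYER IS THE WRONG TEAMMATE

### 4.1 Three values of a task

**Definition 4 (Gaussian tree).** Let $b=2$ and let the *profile* $a:[0,1]\to(0,\infty)$ be continuous. The rewards are independent centred Gaussians, with variance $\sigma_n^2=N\int_{(n-1)/N}^{n/N}a$ at depth $n$.

The profile describes how much is at stake in each phase of the task. Put $L=\log2$. Let $\hat a$ be the slope of the least concave majorant of $t\mapsto\int_0^ta$, and define
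$$\mathrm{OPT}=\sqrt{2L}\int_0^1\sqrt{\hat a},\qquad \mathrm{ALG}=\sqrt{2L}\int_0^1\sqrt a .$$
The best path earns OPT per step. Linear-time search approaches ALG, and exceeding ALG by any fixed amount takes exponentially many queries. The two constants agree exactly when $a$ is nonincreasing (Addario-Berry & Maillard, 2019). We call such a task *easy*, and any other task *hard*.

Shared control introduces a third constant. Let $\bar a(t,u)$ be the mean of $a$ on $[t,u]$, with $\bar a(t,t)=a(t)$. The one-sided maximal function and the *replanning value* are
$$a_T^*(t)=\max_{t\le u\le T}\bar a(t,u),\qquad \mathrm{REP}=\sqrt{2L}\int_0^1\frac{a(t)}{\sqrt{a_1^*(t)}}\,dt .$$

The *perfect agent* $\pi^\circ$ always plays the solo-optimal move. The *block agent* $\pi^{(d)}$ maximises the reward up to the next depth divisible by $d$. Let $d\mu_d$ be the expected best total in a tree of depth $d$ with unit variances, so that $\mu_d\to\sqrt{2L}$. Handoffs are *rare* if $\varepsilon=\varepsilon_N\to0$ and $\varepsilon N\to\infty$.

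**Theorem 5 (Three values).** Fix a profile and $\alpha>0$. With rare handoffs, for every sequence of $\alpha$-fallible partners:

(i) $\mathbb EV_p^*/N\to\mathrm{ALG}$;

(ii) $\mathbb EV_p^{\pi^\circ}/N\to\mathrm{REP}$;

(iii) $\mathbb EV_p^{\pi^{(d)}}/N\to\mu_d\int_0^1\sqrt a$, which is also the limit for $\pi^{(d)}$ alone.

On an easy task $\mathrm{REP}=\mathrm{ALG}=\mathrm{OPT}$. On a hard task $\mathrm{REP}<\mathrm{ALG}<\mathrm{OPT}$.

The partner may see the whole tree, and may be helpful or hostile. Some fallibility is needed, since a second copy of $\pi^\circ$ would lose nothing.

Because the sequence $\varepsilon_N$ is arbitrary, the convergence is uniform: for each $\eta>0$ there is a $K$ such that the errors are below $\eta$ whenever $K/N\le\varepsilon\le1/K$. This covers a small fixed handoff rate. It also covers a large fixed *number* of expected handoffs in a game of any length. By monotonicity in $p$, ALG also bounds the team optimum at every fixed $p<1$.

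The perfect agent makes no errors of its own, so in the accounting of Anonymous (2027) its whole loss is handoff regret. Theorem 5 splits this loss in two. No agent can avoid $\mathrm{OPT}-\mathrm{ALG}$, while $\mathrm{ALG}-\mathrm{REP}$ is removed by searching less.

**Corollary 6 (Worse than both members).** A Gaussian task is hard if and only if there is a fallible partner whose team with $\pi^\circ$, under rare handoffs, earns $\Omega(N)$ less than either member earns alone. The partner can be chosen to search a constant number of nodes per move.

### 4.2 Why the team plays only openings

When later rewards vary more than present ones, an optimal plan spends its present choices on reaching an exceptional subtree. The following proposition measures what it collects in the meantime.

**Proposition 7 (How an optimal plan begins).** Fix $T\in(0,1]$. From a fixed node at depth $n$, take the best path to depth $\lfloor TN\rfloor$, and let $S_{n,k}$ be the reward of its first $k$ steps. Put $y=a\sqrt{2L/a_T^*}$. If $k\to\infty$ and $k/N\to0$, then for every $\delta>0$,
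$$\frac1N\sum_{n\le TN-k}\mathbb P\big(|S_{n,k}-k\,y(n/N)|>\delta k\big)\to0 .$$

Here $k$ may grow arbitrarily slowly, so the statement lies below the $o(N)$ error in the formula for OPT. The proof recovers this scale from log-concavity.

For a deterministic agent, call a step a *deviation* if it enters the child that the agent would not choose. A deviation almost always lands in an ordinary subtree, whatever the partner intends (Lemma 18). There the perfect agent starts a new plan.

**Definition 8 (Opening rate).** A rule for declaring nodes *bad* is *sparse* if the badness of $v$ depends only on the rewards strictly below $v$ and has probability at most $\xi_{|v|}$, where $N^{-1}\sum_n\xi_n\to0$.

Let $y$ be piecewise continuous on $[0,1]$. A deterministic agent *opens at rate at most $y$* if, for every $\delta>0$ and every sequence $k\to\infty$ with $k/N\to0$, there is a sparse rule with the following property. From each node $v$ that is neither bad nor chosen by the agent, the agent's next $k$ steps collect at most $k(y(|v|/N)+\delta)$. Nodes within $k$ levels of the leaves count as bad. *At least $y$* is defined symmetrically.

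**Proposition 9 (The team earns the opening rate).** Under the hypotheses of Theorem 5, an agent that opens at rate at most $y$ has $\limsup\mathbb EV_p^\pi/N\le\int_0^1y$. An agent that opens at rate at least $y$ has $\liminf\mathbb EV_p^\pi/N\ge\int_0^1y$.

## 5 STRENGTH AGAINST COMPATIBILITY

### 5.1 Longer plans

Choose checkpoints $\mathcal P=\{0=t_0<\dots<t_J=1\}$. The planner $\pi^{\mathcal P}$ maximises the reward up to the next depth $\lfloor t_jN\rfloor$. Write $O(t,T)=\sqrt{2L}\int_t^T\sqrt{\hat a}$, with the concave majorant taken on $[t,T]$.

**Theorem 10 (Every solo gain is a team loss).** Under the hypotheses of Theorem 5, the limiting rewards per step of $\pi^{\mathcal P}$ are
$$\text{alone: }\sum_jO(t_{j-1},t_j),\qquad\text{in the team: }\sqrt{2L}\sum_j\int_{t_{j-1}}^{t_j}\frac{a}{\sqrt{a^*_{t_j}}}.$$
Deleting an interior checkpoint either changes neither value, or strictly raises the first and strictly lowers the second.

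### 5.2 Must a good teammate be weaker alone?

**Proposition 11 (The best teammate alone).** Let the partner move uniformly, and let $\pi_p$ be the team-optimal agent at a fixed $p<1$. As $p\uparrow1$, both the lower and the upper limit in $N$ of $\mathbb EV_1^{\pi_p}/N$ tend to ALG.

So optimising for the team gives up exactly the hard part of the task, even with unlimited search. This sacrifice can be avoided.

**Proposition 12 (One bit suffices).** The agent that plays $\pi^\circ$ until the first deviation and $\pi^{(d)}$ afterwards is exactly optimal alone. Under the hypotheses of Theorem 5, its team value per step tends to $\mu_d\int_0^1\sqrt a$, which approaches the team optimum as $d\to\infty$.

### 5.3 Frequent handoffs

For $\tau\in(0,1]$, the *$\tau$-greedy* partner moves uniformly with probability $\tau$ and otherwise takes the larger immediate reward. Put $\Gamma=\mu_1\int_0^1\sqrt a$, where $\mu_1\approx0.564$. Alone this partner earns $(1-\tau)\Gamma$ per step. With the one-step agent $\pi^{(1)}$, the team earns $\varepsilon(1-\tau)\Gamma+p\Gamma$.

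**Theorem 13 (Any control rate).** For every fixed $p\in(0,1)$ and the $\tau$-greedy partner,
$$\limsup_N\ \mathbb EV_p^{\pi^\circ}/N\ \le\ \varepsilon(1-\tau)\Gamma+\mathrm{REP}.$$

For an example, take $a(t)=1+R(j+1)t^j$, and let $\omega_j=\int_0^1\sqrt{a-1}$, which tends to $0$ as $j\to\infty$. Here $\hat a=1+R$ and $a_1^*\ge\max(a,1+R)$. In units of $\sqrt{2L}$,
$$\mathrm{OPT}=\sqrt{1+R},\qquad 1\le\mathrm{ALG}\le1+\omega_j,\qquad \mathrm{REP}\le\frac1{\sqrt{1+R}}+\omega_j .$$
Thus at any fixed control rate, including $p=\frac12$, the perfect agent can be arbitrarily stronger than one-step lookahead alone while adding an arbitrarily small fraction of what one-step lookahead adds to the team. Once $\mathrm{REP}<p(1-\tau)\Gamma$, the team is worse than both members.

## 6 CONCLUSION

On random trees, shared control removes the part of an agent's advantage that takes exponential search to find. On Gaussian trees with rare handoffs, it need remove nothing else, and perfect play is a suboptimal way to collaborate exactly when such a part exists.

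The exact values are proved for Gaussian rewards and rare handoffs; at general control rates we have bounds. All the arguments use independence between subtrees, which real games satisfy only approximately. Tasks with transpositions or an optimising opponent remain open.

## REPRODUCIBILITY STATEMENT

No claim rests on an experiment. Appendix A states the published results that are used, and Appendices A and B prove the rest.

## A AUXILIARY RESULTS

Write $a_-=\min a$ and $a_+=\max a$. Fix $T\in(0,1]$. Let $M(v)$ be the best total reward from $v$ to depth $\lfloor TN\rfloor$, excluding $r_v$. Let $M_n$ have its law at depth $n$, let $m_n$ be the median, and put $G_n(x)=\mathbb P(M_n>m_n+x)$. On $[0,T]$ define the positive continuous functions
$$\beta=\sqrt{2L/a_T^*},\qquad y=\beta a,\qquad c=L/\beta+\beta a/2 .$$
Since $a\le a_T^*$, we have $y\le\sqrt{2La}\le c$. Expanding the square gives
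$$\psi(z):=L-\frac{z^2}{2a}=\beta(c-z)-\frac{(z-y)^2}{2a}.\tag{1}$$
We often prove a limit along every sequence with $n/N\to t$ and then use it uniformly for $n/N$ in a compact interval. This is justified by passing to subsequences.

**Lemma 14 (Known results).**

(a) (Bovier & Kurkova, 2004, Theorem 3.1, in the form of Addario-Berry & Maillard, 2019, eq. (1.1).) For a nonnegative Riemann-integrable profile on $[t,T]$, the best total in the corresponding tree of depth $(T-t)N+o(N)$, divided by $N$, tends to $O(t,T)$ in probability. In particular $m_n/N\to O(t,T)$ when $n/N\to t<T$.

(b) (Addario-Berry & Maillard, 2019, Theorem 1.1.) For each $x>\mathrm{ALG}$ there is a $\gamma>0$ such that, for large $N$, any algorithm making $q$ node queries finds a path of total at least $xN$ with probability at most $qe^{-\gamma N}$.

(c) (Biggins, 1977.) In a binary Gaussian tree of depth $k\to\infty$ whose variances tend uniformly to $a_0$, and for $0<z<\sqrt{2La_0}$, the number of paths with total at least $zk$ is $\exp(k(L-z^2/(2a_0))+o(k))$ in probability.

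(d) (Hargé, 2004.) If $X$ has a log-concave density with respect to the law of a centred Gaussian $Z$, then $\mathbb Eg(X-\mathbb EX)\le\mathbb Eg(Z)$ for every convex $g$.

(e) (Boucheron et al., 2013, Theorems 3.1 and 5.6.) A function $\Phi$ of independent variables has $\operatorname{Var}\Phi\le\sum_u\mathbb E(\Phi-\Phi^{(u)})_+^2$, where $\Phi^{(u)}$ resamples coordinate $u$. A $\Lambda$-Lipschitz function of independent standard Gaussians differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$.

By (e), the convergence in (a) also holds in mean. The rounding in (a) and the varying variances in (c) are harmless. Indeed, in a tree of depth $k$, replacing the standard deviations $\sigma_j$ by $\sigma_j'$ changes the path totals by a maximum whose expectation is at most $(2(k+1)L\sum_j(\sigma_j-\sigma_j')^2)^{1/2}$.

**Lemma 15 (Dual formula).** Let a profile on $[t,T]$ be nonnegative, piecewise continuous, and bounded away from zero near $T$. Then
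$$O(t,T)=\min_\lambda\int_t^T\Big(\frac L\lambda+\frac{\lambda a}2\Big),$$
over bounded nondecreasing $\lambda>0$. The minimiser $\sqrt{2L/\hat a}$ is unique almost everywhere. For a positive continuous profile and $t<t'<T$:

(i) $O(t,T)-O(t',T)\le\int_t^{t'}c$.

(ii) Let $O_h$ be the value on $[t-h,T]$ of the profile that is zero before $t$ and equals $a$ afterwards. For every $\beta'>\beta(t)$ and all small $h>0$, $O_h-O(t,T)>hL/\beta'$.

*Proof. Step 1: the formula.* Let $A$ be the integral of $a$ and $\hat A$ its least concave majorant. They agree at the endpoints, so $\int\lambda(a-\hat a)=\int(\hat A-A)\,d\lambda\ge0$. Also $L/\lambda+\lambda\hat a/2\ge\sqrt{2L\hat a}$, with equality only at $\lambda=\sqrt{2L/\hat a}$. This choice is constant on each interval where $\hat A>A$, so it gives equality in both places.

*Step 2: part (i).* The minimiser on $[s',T]$ starts at the value $\beta(s')$. Extending it to $[s,s']$ by this constant gives
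$$O(s,T)-O(s',T)\le\int_s^{s'}\big(L/\beta(s')+\beta(s')a/2\big).$$
Sum over a partition of $[t,t']$ and let its mesh tend to zero.

*Step 3: part (ii).* On $[t-h,t]$ the majorant is linear, with slope $\max_u(u-t+h)^{-1}\int_t^ua$. This slope tends to $a_T^*(t)$ as $h\downarrow0$, so the minimiser there is a constant $\beta_h\to\beta(t)$. It contributes $hL/\beta_h$ on $[t-h,t]$ and at least $O(t,T)$ on $[t,T]$. □

**Lemma 16 (Log-concavity).** For $n<\lfloor TN\rfloor$, the variable $M_n$, and the variable $r_v+M(v)$ with $|v|=n+1$, have log-concave densities and survival functions.

*Proof.* Convolution preserves log-concavity, and a log-concave density $f$ has a log-concave distribution function $F$ and survival function (Prékopa, 1973). The maximum of two independent copies has the log-concave density $2Ff$. Since $M_n$ is the maximum of two independent copies of $r_v+M(v)$, backward induction applies. □

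**Lemma 17 (Few steps carry little reward).** Let $W$ be the maximum of $\sum r_v^2$ over root-to-leaf paths. Then $\mathbb EW\le6La_+N$. For any random set $X$ of nodes on one path,
$$\mathbb E\sum_{v\in X}|r_v|\le\sqrt{6La_+N\,\mathbb E|X|}.$$

*Proof.* Summing over paths gives $\mathbb Ee^{W/(4a_+)}\le2^N2^{N/2}$. Apply Jensen's inequality, and then Cauchy–Schwarz. □

**Lemma 18 (Deviations land in ordinary subtrees).** For any sparse rule, deterministic agent and partner, the expected number of deviations into bad nodes is at most $(\varepsilon/p)\,o(N)$. The $o(N)$ term depends only on the rule.

*Proof. Step 1: no path passes many bad nodes.* Let $Z$ be the maximum, over root-to-leaf paths, of the number of bad siblings of nodes on the path. For a fixed path these siblings have disjoint subtrees, so they are bad independently. Put $\bar\xi=N^{-1}\sum_n\xi_n$, which we may take in $(0,1)$, and $\lambda=\log(1/\bar\xi)$. Then
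$$\mathbb Ee^{\lambda Z}\le2^N\exp(e^\lambda N\bar\xi)=(2e)^N,$$
so $\mathbb EZ\le N(1+L)/\lambda=o(N)$.

*Step 2: use the coin.* Call a step exposed if the child that the agent would not choose is bad. Given the tree and the past, an exposed step is a deviation with probability at most $\varepsilon$, and is not one with probability at least $p$. At most $Z$ exposed steps are not deviations. The expected number of exposed deviations is therefore at most $(\varepsilon/p)\mathbb EZ$. □

## B DEFERRED PROOFS

**Proof of Theorem 2.** *Step 1: the search.* Put $\theta=\eta^2/(4bN^4)$. At each state $s$, before the coin is tossed, give $s$ and its children weight $1$. Further down, give a child $v'$ of $v$ the weight
$$w(v')=w(v)\big(p+\varepsilon\pi_{\rm w}(v'\mid v)\big).$$
For every agent, $w(v)$ bounds the probability of reaching $v$ from the child of $s$ above it. Call $v$ heavy if $w(v)\ge\theta$. The agent expands every heavy internal node and runs the partner's procedure there. It then chooses the child $v$ of $s$ that maximises the conditional expectation of $r_v+V_p^*(v)$, given everything seen so far.

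*Step 2: its size.* An edge with partner probability at most $\frac12$ multiplies the weight by at most $1-\varepsilon/2$. A heavy node therefore lies below at most $j=\lfloor2\log(1/\theta)/\varepsilon\rfloor$ such edges, counted from a child of $s$. Each node has at most one edge of the other kind. So a heavy node is determined by its first edge, its depth, and the depths and directions of at most $j$ edges. There are at most $1+bN(bN+1)^j$ heavy nodes.

If the partner is $\alpha$-fallible, every edge after the first multiplies the weight by at most $1-\alpha\varepsilon$. Heavy nodes then lie within $1+\log(1/\theta)/(\alpha\varepsilon)$ levels of $s$. Each heavy node costs at most $Q+1$ expansions, which gives both bounds.

*Step 3: concentration.* Condition on everything seen. The past moves depend on the tree only through revealed labels, so the parts of the tree below distinct revealed, unexpanded nodes remain independent. Let $\partial$ be the set of non-heavy children of heavy nodes. Their subtrees are disjoint, and $V_p^*(u)$ depends only on the subtree of $u$. Hence the values $V_p^*(u)\in[0,N]$, $u\in\partial$, are conditionally independent.

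For a child $v$ of $s$, the value $V_p^*(v)$ is a maximum of known affine functions of these variables, one for each policy on the heavy nodes. The coefficients $\nu_u$ of each function are reaching probabilities, so $0\le\nu_u\le\theta$ and $\sum_u\nu_u\le1$. Resampling coordinate $u$ lowers the maximum by at most $N\nu_u$, where $\nu$ belongs to the maximising policy. By Lemma 14(e), the conditional variance of $V_p^*(v)$ is at most $N^2\theta$.

*Step 4: sum the errors.* The largest estimation error among the $b$ children has expectation at most $N\sqrt{b\theta}$. The chosen child falls short of the best by at most twice this error. Telescoping the Bellman equation of $V_p^*$ along the team's trajectory gives $\mathbb E[V_p^*-V_p^\pi]\le2N^2\sqrt{b\theta}=\eta$. □

**Proof of Corollary 3.** The agent of Theorem 2 computes $\pi_{\rm w}(\cdot\mid s)$ at every visited state. Playing alone, it can simulate the coin and the partner at no further cost. Hence $S\ge\mathbb EV_p^*-\eta$. □

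**Proof of Proposition 7.** We show that the upper tail of $M_n$ has exponent $\beta$ at most depths, and then locate the optimal path by a first-moment bound. Controlling the spread of a maximum through the increments of its centre goes back to Dekking & Host (1991).

*Step 1: the tail is at least exponential.* Let $n/N\to t<T$ and $\beta'>\beta(t)$. Take $h$ from Lemma 15(ii) and put $x_0=hL/\beta'$. The maximum of $2^{\lfloor hN\rfloor}$ independent copies of $M_n$ is the best total in a tree with $\lfloor hN\rfloor$ initial levels of zero variance. By Lemma 14(a), it exceeds $m_n+x_0N$ with probability tending to one. A union bound gives $G_n(x_0N)\ge\frac12e^{-\beta'x_0N}$ for large $N$. Since $G_n(0)=\frac12$ and $\log G_n$ is concave,
$$G_n(x)\ge\tfrac12e^{-\beta'x}\qquad(0\le x\le x_0N).\tag{2}$$

*Step 2: a lower bound on the local speed.* Let $n/N\to t<T$, $k\to\infty$ and $k/N\to0$, and evaluate $a,\beta,y,c,\psi$ at $t$. Fix $0<z<y$ and $0<x<\psi(z)/\beta$. Choose $\beta'>\beta$ with $\beta'x<\psi(z)$.

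By Lemma 14(c), a node at depth $n$ has $e^{k\psi(z)+o(k)}$ descendants at depth $n+k$ that are reached with reward at least $zk$. Their continuation values are independent of these rewards and of each other. By (2), with probability tending to one, one of them exceeds $m_{n+k}+kx$. By (1), $z+x$ can be taken arbitrarily close to $c$. So for every $\eta>0$,
$$\mathbb P\big(M_n\ge m_{n+k}+k(c-\eta)\big)\to1 .\tag{3}$$
In particular $m_n-m_{n+k}\ge k(c-\eta)$ eventually.

*Step 3: the bound is tight at most depths.* Fix $T'\in(0,T)$ and $\zeta>0$. For $K\le n\le T'N$ put
$$\Delta_n=(m_{n-K}-m_n)/K-c(n/N).$$
For every sufficiently large fixed $K$, and then all large $N$, every $\Delta_n$ is at least $-\zeta^2/2$. Otherwise a diagonal sequence would contradict Step 2. On the other hand, telescoping and Lemmas 14(a) and 15(i) give
$$\frac1N\sum_n\Delta_n\ \to\ O(0,T)-O(T',T)-\int_0^{T'}c\ \le\ 0 .$$
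Markov's inequality, applied to $\Delta_n+\zeta^2/2$, shows that for large $N$ at most $\zeta N$ depths have $\Delta_n>\zeta$.

*Step 4: the tail is at most exponential at most depths.* Fix $0<\eta<\min\beta$. We claim that there is a constant $C$ such that, for large $N$ and all but $\eta N$ depths $n\le T'N$,
$$G_n(x)\le Ce^{-(\beta(n/N)-\eta)x}\qquad\text{for all }x\in\mathbb R.\tag{4}$$
Choose $\zeta<\eta/2$ with $\zeta(1+\max\beta)\le\eta^2a_-/4$. Take $K$ large, and consider a depth with $\Delta_n\le\zeta$. Evaluate all functions at $n/N$, and put
$$z=(\beta-\eta)a,\qquad x_1=K(c+\zeta-z),\qquad R=e^{K(\psi(z)-\zeta)}.$$
By Lemma 14(c), for large $K$ and then large $N$, uniformly in $n$, the following has probability at least $\frac34$: a given node at depth $n-K$ has at least $R$ descendants at depth $n$ reached with reward at least $zK$. If one of them has continuation value above $m_n+x_1$, then $M_{n-K}>m_n+K(c+\zeta)\ge m_{n-K}$. Therefore
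$$\tfrac12\ge\tfrac34\big(1-e^{-RG_n(x_1)}\big),\qquad\text{so}\qquad G_n(x_1)\le2/R .$$
By (1), $\psi(z)=\beta(c-z)-\eta^2a/2$. Since $c-z\ge y-z=\eta a$,
$$\psi(z)-\zeta-(\beta-\eta)(c+\zeta-z)\ \ge\ \eta^2a/2-\zeta(1+\beta)\ \ge\ \eta^2a_-/4 .$$
For large $K$ this gives $G_n(x_1)\le\frac12e^{-(\beta-\eta)x_1}$. Concavity of $\log G_n$ extends the bound to all $x\ge x_1$. Finally, $x_1$ is bounded independently of $n$ and $N$, so a large $C$ covers $x\le x_1$. This proves (4).

*Step 5: locate the optimal path.* Take any sequence with $n/N\to t$ such that $n+k\le T'N$ and depth $n+k$ satisfies (4). Evaluate $a,\beta,y,c$ at $n/N$, and put $\lambda=\beta((n+k)/N)-\eta$. The reward $S$ of a fixed path of length $k$ is Gaussian with variance $s^2=k(a+o(1))$.

Suppose that the event in (3) holds and $|S_{n,k}-ky|>\delta k$. Then some descendant $v$ at depth $n+k$ is reached with a reward $S$ such that $|S-ky|>\delta k$ and $M(v)-m_{n+k}\ge k(c-\eta)-S$. By (4) and exponential tilting, the expected number of such descendants is at most
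$$C\exp\Big(kL-\lambda k(c-\eta)+\frac{\lambda^2s^2}2\Big)\ \mathbb P\big(|\mathcal N(\lambda s^2,s^2)-ky|>\delta k\big).$$
The exponent divided by $k$ equals
$$\eta(c-y)+\eta^2a/2+(\beta-\eta)\eta+o(1).$$
This is at most $C_1\eta+o(1)$, where $C_1$ depends only on the profile. Also $\lambda s^2/k=y-\eta a+o(1)$. If $\eta a_+<\delta/2$, the last probability is thus at most $2e^{-k\delta^2/(9a_+)}$ for large $N$. For all small $\eta$ the product tends to zero.

So the summands in the proposition tend to zero uniformly outside at most $(\eta+T-T')N+o(N)$ depths. Let $\eta\downarrow0$ and $T'\uparrow T$. □

**Proof of Proposition 9.** We prove the upper bound; the lower bound is symmetric.

*Step 1: covered steps.* Fix $\delta\in(0,1)$, and put $\ell=\lceil\delta/\varepsilon\rceil$ and $I=\lceil\delta^{-2}\rceil$. Then $\ell\to\infty$ and $I\ell=o(N)$. Call a node bad if it is bad in Definition 8 for one of $k=\ell,2\ell,\dots,I\ell$. This rule is sparse.

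After a deviation into $v$, the team follows $\pi$ from $v$ until the next deviation or the end of the game. If $v$ is not bad, take the largest $k\in\{0,\ell,\dots,I\ell\}$ that does not exceed the length of this run, and call the first $k$ steps of the run covered. They collect at most $k(y(|v|/N)+\delta)$. Since $y$ is piecewise continuous and $I\ell=o(N)$, all covered steps together collect at most
$$\sum_{n\text{ covered}}y(n/N)+\delta N+o(N).$$

*Step 2: uncovered steps.* Given the tree and the past, each step is a deviation with probability between $\alpha\varepsilon$ and $\varepsilon$. Every uncovered step is of one of three kinds.

- It has no deviation among the preceding $I\ell$ steps. The expected number of these is at most $I\ell+N(1-\alpha\varepsilon)^{I\ell}\le e^{-\alpha/\delta}N+o(N)$.
- It is within $I\ell$ steps after a deviation into a bad node. By Lemma 18, the expected number is at most $I\ell(\varepsilon/p)\,o(N)=o(N)$.
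- It is a deviation, or one of the last $\ell-1$ steps of the run after a deviation. The expected number is at most $\varepsilon N\ell=\delta N+o(N)$.

*Step 3: combine.* By Lemma 17 and the boundedness of $y$,
$$\limsup\mathbb EV_p^\pi/N\le\int_0^1y+O\big(\sqrt{\delta+e^{-\alpha/\delta}}\big).$$
Let $\delta\downarrow0$. □

**Proof of Theorem 5.** *Step 1: part (ii).* From any node, $\pi^\circ$ follows the best path, which is almost surely unique. By Proposition 7 with $T=1$, it opens at rate exactly $a\sqrt{2L/a_1^*}$. Apply Proposition 9.

*Step 2: part (iii).* From a fixed node at depth $n$, after at most $d$ steps, $\pi^{(d)}$ collects independent block maxima. Over the next $o(N)$ levels these have bounded variance and mean $d(\mu_d\sqrt{a(n/N)}+o(1))$. By Chebyshev's inequality, the agent opens at rate exactly $\mu_d\sqrt a$, and Proposition 9 applies. Summing the block means gives the solo value.

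*Step 3: part (i).* Declare $v$ bad if some path of length $k$ from $v$ collects more than $k(\sqrt{2La}+\delta)$, where $a=a(|v|/N)$. This has probability at most
$$2^k\exp\Big(-\frac{k(\sqrt{2La}+\delta)^2}{2(a+o(1))}\Big),$$
which tends to zero uniformly. So every deterministic agent, including the team-optimal one, opens at rate at most $\sqrt{2La}$. Proposition 9 gives the upper bound. Part (iii) with $d\to\infty$ gives the lower bound.

*Step 4: the dichotomy.* If $a$ is nonincreasing, then $a_1^*=a=\hat a$. Otherwise take $s<s'$ with $a(s)<a(s')$, and let $t$ be the last minimiser of $a$ on $[s,s']$. Then $a_1^*(t)\ge\bar a(t,s')>a(t)$. Since $a_1^*\ge a$ everywhere and both functions are continuous, $\mathrm{REP}<\mathrm{ALG}$. The inequality $\mathrm{ALG}<\mathrm{OPT}$ was recalled in Section 4.1. □

**Proof of Corollary 6.** On an easy task the team earns OPT per step, which neither member can exceed. On a hard task choose $d$ with $\mu_d\int\sqrt a>\mathrm{REP}$. Let the partner move uniformly with probability $\tau$ and play $\pi^{(d)}$ otherwise. Its solo play is that of the team formed by $\pi^{(d)}$ and a uniform partner at handoff rate $\tau$. By the uniform form of Theorem 5(iii), for small fixed $\tau$ its reward per step has lower limit above REP. It is $\tau/2$-fallible, so its team with $\pi^\circ$ earns REP. Alone, $\pi^\circ$ earns $\mathrm{OPT}>\mathrm{REP}$. □

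**Proof of Theorem 10.** *Step 1: the values.* Alone, the planner reaches each checkpoint without using any later reward, so Lemma 14(a) applies to each stage. For the team, apply Proposition 7 with $T=t_j$ in stage $j$, declare the nodes within $k$ levels of a checkpoint bad, and use Proposition 9.

*Step 2: the case of no change.* Let $u$ be the deleted checkpoint and $s<u<T$ its neighbours. The majorants on $[s,u]$ and $[u,T]$ have slopes at $u$ equal to
$$h_-=\min_{s\le t\le u}\bar a(t,u),\qquad h_+=\max_{u\le w\le T}\bar a(u,w).$$
If $h_-\ge h_+$, they join to form the majorant on $[s,T]$, so the solo value is unchanged. Also $\bar a(t,w)\le\bar a(t,u)$ whenever $s\le t<u<w\le T$. Hence $a_T^*=a_u^*$ on $[s,u)$, and the team value is unchanged.

*Step 3: the strict case.* Suppose that $h_-<h_+$. Restricting the minimiser of Lemma 15 on $[s,T]$ to the two stages gives $O(s,T)\ge O(s,u)+O(u,T)$. Equality would force both restrictions to be the minimisers for their stages. But these jump downwards at $u$, which is not allowed. So the solo value strictly rises.

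Let $t$ attain $h_-$. For $t<t'<u$ we have $\bar a(t',u)\ge\bar a(t,u)$, and hence $\bar a(t,t')\le\bar a(t,u)$. Thus $a_u^*(t)=h_-$. Some $w>u$ has $\bar a(u,w)>h_-$, so $a_T^*(t)>h_-$. The continuous functions $a_T^*\ge a_u^*$ therefore differ on a subinterval of $[s,u]$, and the team value strictly falls. □

**Proof of Proposition 11.** Write $q_v=r_v+V_p^*(v)$. The agent $\pi_p$ chooses the child with the larger $q_v$.

*Step 1: the lower bound.* We have $V_p^*(s)\le\max_vq_v$, with the maximum over the children of $s$. Telescoping along the solo path of $\pi_p$ gives $V_1^{\pi_p}\ge V_p^*$. Now use the uniform form of Theorem 5(i).

*Step 2: team values are local.* Fix $p<1$ and put $\kappa=(1+p)/2$. The value $V_p^*(v)$ is a maximum of linear forms in the rewards. The coefficients $j$ levels below $v$ lie in $[0,\kappa^j]$ and sum to one. As a function of the standard Gaussians more than $k$ levels below $v$, it thus has squared Lipschitz constant at most $a_+\sum_{j>k}\kappa^j$. This is at most $N^{-4}$ for some $k=O(\log N)$.

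Let $\tilde q_v$ be the conditional mean of $q_v$ given $r_v$ and the $k$ levels below $v$. By Lemma 14(e) and a union bound, with probability tending to one, $|q_v-\tilde q_v|\le1/N$ for all $v$.

*Step 3: near-ties are scarce.* Call a node close if the $q$-values of its children differ by at most $4/N$. At depth $n$, this event depends only on rewards at depths at least $n+1$. Given the rewards at depths at least $n+2$, it has probability at most $C/N$, because the children's own rewards have bounded densities. Fix $\theta>0$ and reveal the levels from the bottom up. The probability that some root-to-leaf path has at least $\theta N$ close nodes is at most $4^N(C/N)^{\theta N}$, which tends to zero.

*Step 4: reduce to search.* Starting at the root, compute $\tilde q$ at both children, and continue into each child whose value is within $2/N$ of the larger one. With probability tending to one, this search contains the solo path of $\pi_p$ and branches only at close nodes. It then follows at most $2^{\theta N}$ paths and makes $2^{\theta N}N^{O(1)}$ queries.

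Given $x>\mathrm{ALG}$, take $\gamma$ from Lemma 14(b) and $\theta<\gamma/L$. Then $\mathbb P(V_1^{\pi_p}\ge xN)\to0$. Lemma 17 converts this into $\limsup\mathbb EV_1^{\pi_p}/N\le x$. □

**Proof of Proposition 12.** Alone there is no deviation. As a rule on nodes, the agent plays $\pi^\circ$ on the best path from the root and $\pi^{(d)}$ elsewhere. A node that it does not choose lies off this path, as do all its descendants. So it has the opening rate of $\pi^{(d)}$, and Proposition 9 applies. □

**Proof of Theorem 13.** Take $T=1$, fix $T'<1$, and let $s_n$ be the team's node at depth $n\le T'N$. Write $\sigma=\sigma_{n+1}$.

*Step 1: what the past reveals.* Given the tree, the probability that $s_n=s$ depends on the rewards below $s$ only through $M(s)$. This is because the perfect agent compares best totals and the partner compares immediate rewards. So, given $s_n=s$ and $M(s)=x$, the subtree of $s$ has its original law conditioned on $M(s)=x$.

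*Step 2: one step.* Let $f$ be the density of $U=r_v+M(v)$ for a child $v$ of $s$. Under this conditioning, the better child is conditioned on $U=x$ and the other, independently, on $U<x$. The reward $r'$ of the other child is stochastically smaller than $\mathcal N(0,\sigma^2)$. By Lemma 16, the reward $r$ of the better child has a log-concave density with respect to $\mathcal N(0,\sigma^2)$. Differentiating the convolution that defines $f$ shows that its mean is $\mu=-\sigma^2f'(x)/f(x)$.

The team's expected next reward is the mean of
$$pr+\varepsilon\big[(1-\tau)\max(r,r')+\tau(r+r')/2\big].$$
This function is convex, nondecreasing in both arguments, and $1$-Lipschitz in $r$. By Lemma 14(d), its mean is at most $\max(\mu,0)+\varepsilon(1-\tau)\mu_1\sigma$.

*Step 3: bound the mean.* Let $H(x)=-\log\mathbb P(U>x)$, which is convex and nonnegative. Log-concavity of $f$ gives $-f'/f\le H'$. Hence $\mu\le\sigma^2H(x')/(x'-x)$ for every $x'>x$.

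Take $x'=m_n+x_0N$, with $x_0$ as in (2). Since $\mathbb P(U>x')\ge G_n(x_0N)/2$, we have $H(x')\le\beta'x_0N+\log4$. As $\beta'>\beta$ is arbitrary, for any deterministic $\omega_N=o(N)$,
$$\mu\le y(n/N)+o(1)\qquad\text{uniformly over }n\le T'N\text{ and }x\le m_n+\omega_N .$$

*Step 4: larger values are rare.* Declare $v$ bad if $M(v)>m_{|v|}+N^{3/4}$. This rule is sparse by Lemma 14(e). Fix $K$. If one of the last $K$ steps was a deviation into a node $v$ that is not bad, then
$$M(s_n)\le M(v)+\sqrt{KW}\le m_{|v|}+N^{3/4}+\sqrt{KW}.$$
On the event $W\le N^{3/2}$, whose probability tends to one, Lemma 14(a) bounds this by $m_n+\omega_N$ for a deterministic $\omega_N=o(N)$. By Lemma 18, the expected number of depths $n\le T'N$ with $M(s_n)>m_n+\omega_N$ is therefore at most $N(1-\varepsilon\tau/2)^K+o(N)$.

*Step 5: combine.* Use Steps 2 and 3 when $n\le T'N$ and $M(s_n)\le m_n+\omega_N$, and Lemma 17 for all other steps. Sum over $n$ and divide by $N$. Let $N\to\infty$, then $K\to\infty$, then $T'\uparrow1$. Since $\int_0^1y=\mathrm{REP}$, the bound follows. □

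## C ON THE EPIGRAPH

Moltke's point was that a commander should not expect to carry out a campaign as first conceived. In our setting a friendly partner is enough to end a plan. The perfect agent responds each time by drawing up another plan for the whole campaign, and $\mathrm{ALG}-\mathrm{REP}$ is the cost of that habit.
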